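# An extragradient cutting method for minimum-norm solutions of pseudomonotone variational inequalities: complexity via Kolmogorov widths and applications to optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract** Tan, Sunthrayuth, Cholamjiak and Cho proved, without a rate, that two inertial extragradient methods converge strongly to the minimum-norm solution $x^*$ of a Lipschitz pseudomonotone variational inequality in a Hilbert space. Under their assumptions on the problem, we obtain the same convergence for a different method, together with a complexity bound. A point with residual at most $\delta$ and norm at most $\|x^*\|+\delta$ is found after
$$O\Big(\min\Big\{\delta^{-2},\ \inf_{k\ge0}\big[(k+1)\log(1/\delta)+w_k^2\delta^{-4}\big]\Big\}\Big)$$
evaluations of the mapping. Here $w_k$ are the Kolmogorov widths of its range on a bounded set. The method needs neither the widths nor the Lipschitz constant, but it solves auxiliary convex problems between evaluations. For algebraically decaying widths, the exponent is optimal among deterministic methods on the larger class of Lipschitz mappings with a Minty solution. For finite rank, the order is optimal already for monotone mappings. For box-constrained linear control systems with a convex terminal cost and analytic data, the minimum-norm optimal control is found to accuracy $\varepsilon$ in $O(\log(1/\varepsilon))$ evaluations, without uniqueness, bang-bang or growth assumptions.

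**Keywords** Strong convergence; variational inequality problem; pseudomonotone mapping; minimum-norm solution; Kolmogorov width; optimal control problem

**Mathematics Subject Classification (2010)** 47J20; 47J25; 41A46; 65K15; 90C60

## 1 Introduction

This paper asks how many evaluations of a mapping are needed to approximate the minimum-norm solution of a variational inequality. Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathscr H$, and let $A:\mathscr H\to\mathscr H$. The *variational inequality problem* is to find $p\in C$ with
$$\langle Ap,x-p\rangle\ge0,\quad\forall x\in C.\tag{VIP}$$
We write $\Omega$ for its solution set and $e(x):=\|x-P_C(x-Ax)\|$ for the residual.

Many methods for (VIP) descend from the extragradient method [2], the projection and contraction method [3] and the subgradient extragradient method [4]. Tan, Sunthrayuth, Cholamjiak and Cho [1] combined these ideas as follows.

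**Algorithm 1.1** ([1]) With bounded adaptive step sizes $\lambda_n$, $\mu\in(0,1)$ and $\gamma\in(0,2)$, compute
$$r_n=(1-\alpha_n)(x_n+\phi_n(x_n-x_{n-1})),\qquad v_n=P_C(r_n-\lambda_nAr_n),$$
$$g_n=r_n-v_n-\lambda_n(Ar_n-Av_n),\qquad \rho_n=(1-\mu)\|r_n-v_n\|^2/\|g_n\|^2.$$
Set either $x_{n+1}=r_n-\gamma\rho_ng_n$ or $x_{n+1}=P_{T_n}(r_n-\gamma\lambda_n\rho_nAv_n)$, where $T_n=\{x:\langle r_n-\lambda_nAr_n-v_n,x-v_n\rangle\le0\}$. The parameters satisfy $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\phi_n\|x_n-x_{n-1}\|=o(\alpha_n)$.

Their main theorems state that $x_n\to P_\Omega(0)$ under assumptions (A1)–(A4) of Section 3. They give no rate, and Example 5.1 below shows that the convergence is sublinear even on a very simple control problem.

Later work treats quasimonotone non-Lipschitz mappings [5], avoids projections for monotone problems [6], or gives parameter-free last-iterate rates for monotone problems [7]. The general complexity bounds known to us are of two kinds. Dimension-free bounds for reaching residual $\delta$ are $O(\delta^{-2})$ under a Minty condition and $O(\delta^{-1})$ for monotone mappings; see [8] for the latter. In $\mathbb R^d$, cutting-plane methods [9, 10] depend logarithmically on $1/\delta$ but polynomially on $d$. The closest result is that of Anagnostides, Farina, Sandholm and Zhang [10], who combine extragradient cuts with the ellipsoid method under the Minty condition.

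Optimal control problems fit neither description well: the space is infinite-dimensional, but the values of $A$ are smooth functions. The known fast rates there rely on the structure of the solution. At bang-bang solutions, gradient projection has a sharp sublinear rate [11]. Conditional gradient methods converge linearly under a growth condition that forces uniqueness [12], and Newton's method is locally superlinear at suitably regular bang-bang solutions [13].

We use the approximability of the range of $A$ instead. Our contributions are the following.

- Under (A1)–(A4) we retain the strong convergence of [1] and add a complexity bound in terms of the Kolmogorov widths of the range of $A$ (Theorem 1). The bound is never worse than $O(\delta^{-2})$, and it is $O((d+1)\log(1/\delta))$ for rank $d$.
- For widths of order $k^{-s}$, the exponent of $1/\delta$ is $\min\{2,4/(2s+1)\}$. No deterministic method has a smaller exponent for Lipschitz mappings with a Minty solution. The finite-rank bound is optimal even for monotone mappings (Theorem 2).
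- For the linear control systems of Section 5, $O(\delta^{-4/5}\log(1/\delta))$ evaluations suffice. If the cost is terminal and analytic, the distance to the minimum-norm optimal control decreases geometrically, including in singular and non-unique cases (Theorem 3).

These bounds count evaluations of $A$, which in control problems are solves of the state and adjoint equations. Our method stores cuts and solves convex subproblems that do not involve $A$, so one step costs more than a step of Algorithm 1.1. We do not bound this auxiliary work.

The method is a penalized Hilbert-space version of the method of inscribed ellipsoids of Tarasov, Khachiyan and Erlikh [14]. Its subproblem has the form used in Gaussian margin machines [15]. Extragradient cuts are used as in [3, 10], and the lower bound on the norm comes from Haugazeau's outer approximation idea; see [16]. Related in spirit are the subgradient ellipsoid method [17] and the spectral mistake bounds of the second-order perceptron [18]. To our knowledge, the width bound for (VIP) and the matching exponent are new.

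Section 2 collects preliminary facts. Section 3 presents and analyzes the method, and Section 4 proves the lower bounds. Section 5 treats optimal control, and Section 6 concludes.

## 2 Preliminaries

The metric projection satisfies
$$\langle x-P_Cx,y-P_Cx\rangle\le0,\quad\forall x\in\mathscr H,\ y\in C.\tag{2.1}$$
Applying (2.1) at $x-Ax$ gives
$$\langle Ax,x-q\rangle\le(\|Ax\|+\|x-q\|)\,e(x),\quad\forall x,q\in C.\tag{2.2}$$
We also use the standard inequality [19]
$$e(x)\le\lambda^{-1}\|x-P_C(x-\lambda Ax)\|,\quad\forall x\in C,\ \lambda\in(0,1].\tag{2.3}$$

**Definition 1** (1) $A$ is *pseudomonotone* if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$ for all $x,y\in\mathscr H$.

(2) The set of *Minty solutions* is the closed convex set
$$\Omega_M:=\{p\in C:\langle Ay,y-p\rangle\ge0\ \ \forall y\in C\}.$$

(3) The *Kolmogorov widths* of a bounded set $S\subset\mathscr H$ are
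$$d_k(S):=\inf_{\dim V\le k}\ \sup_{g\in S}\operatorname{dist}(g,V),\qquad k\ge0,$$
where $V$ ranges over linear subspaces. In particular, $d_0(S)=\sup_{g\in S}\|g\|$.

**Lemma 2.1** [20] *If $A$ is continuous, then $\Omega_M\subset\Omega$. If $A$ is also pseudomonotone, then $\Omega_M=\Omega$.*

**Lemma 2.2** [21] *For every $d\ge3$ there are $M_d,c_d>0$ such that the following holds for all small $\varepsilon>0$. Suppose a deterministic algorithm uses only function values and finds $\xi$ with $\|\xi-f(\xi)\|\le\varepsilon$ for every $M_d$-Lipschitz map $f:[0,1]^d\to[0,1]^d$. Then it makes at least $c_d\varepsilon^{-(d-2)}$ evaluations for some such $f$.*

Globally subanalytic sets include semialgebraic sets and graphs of real analytic functions restricted to compact boxes. They are closed under Boolean operations, products and projections [22]. They also satisfy Łojasiewicz's inequality.

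**Lemma 2.3** [22] *Let $f,g$ be continuous functions on a compact set, with globally subanalytic graphs and $f^{-1}(0)\subset g^{-1}(0)$. Then $|g|\le c|f|^\theta$ for some $c,\theta>0$.*

## 3 Main results

The assumptions of [1] on the problem are:

(A1) $C$ is nonempty, closed and convex;

(A2) $A$ is $L$-Lipschitz and pseudomonotone on $\mathscr H$;

(A3) $\|Ax\|\le\liminf_n\|Ax_n\|$ whenever $x_n\in C$ and $x_n\rightharpoonup x$;

(A4) $\Omega\ne\emptyset$.

The complexity bound needs only (A1) and the following consequence of (A2) and (A4):

(M) $A$ is $L$-Lipschitz and $\Omega_M\neq\emptyset$.

Put $x^*:=P_{\Omega_M}(0)$. Under (A2) and (A4), this is $P_\Omega(0)$. The following quantities appear only in the analysis:
$$R:=\max\{1,2\|x^*\|\},\qquad\lambda_*:=\min\{1,1/(4L)\},$$
$$C_0:=\{y\in C:\|y\|\le(1+L)R+\|A0\|\},\qquad w_k:=d_k(A(C_0)).$$

We first describe the subproblem. Let $X:=\mathscr H\times\mathbb R$, let $D\subset X$ be convex, and let $\sigma>0$. Let $\mathcal L$ be a finite list of *cuts* $(h,b)\in X\times\mathbb R$.

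A pair $(z,\Sigma)$ is *feasible* if $z\in D$, the operator $\Sigma$ is self-adjoint and positive definite, $\Sigma-I$ has finite rank, and
$$\langle h,z\rangle+\sigma\langle\Sigma h,h\rangle^{1/2}\le b,\quad\forall(h,b)\in\mathcal L.\tag{3.1}$$
Thus a whole ellipsoid must satisfy the cuts, but only its centre must lie in $D$. Define
$$\Psi(z,\Sigma):=\sigma^{-2}\|z\|^2+\operatorname{tr}(\Sigma-I)-\log\det\Sigma\ \ge0.$$
A *central pair* is a feasible pair whose value is within $1/100$ of the infimum of $\Psi$ over all feasible pairs. One exists whenever a feasible pair exists.

The algorithm maintains a step size $\lambda$ and a closed convex set $K\subset C$. They are changed only by the following procedure, where $\delta$ is the tolerance.

**Test of $x\in C$.** Compute $v=P_C(x-\lambda Ax)$. While $\lambda\|Ax-Av\|>\frac12\|x-v\|$, halve $\lambda$ and recompute $v$. If $\|x-v\|\le\lambda\delta$, *accept* $x$. Otherwise *reject* $x$ and replace $K$ by $\{q\in K:\langle Av,q-v\rangle\le0\}$.

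---

**Algorithm 3.1** Extragradient method with penalized inscribed ellipsoids

**Initialization:** Given $\delta\in(0,\frac12]$, set $\lambda=1$, $K=C$, $r=\max\{1,2\|P_C0\|\}$ and $N=1$.

**Step 1.** Start a new *round*: set $\mathcal L=\emptyset$, $\sigma=9r/\sqrt N$ and
$$D=\{(x,t)\in C\times\mathbb R:\|x\|\le t\le r\}.$$

**Step 2.** Compute a central pair $(z,\Sigma)$, write $z=(x,t)$, and test $x$. Put $g=(Av,0)$ if $x$ is rejected and $g=(0,1)$ if it is accepted. Append $(g,\langle g,z\rangle)$ to $\mathcal L$.

**Step 3.** Test $P_K0$. Then set $\rho=\|P_K0\|$ for the updated $K$.

**Step 4.** Perform the first action that applies.

- (a) If some point accepted so far has norm at most $\rho+\delta$, return it.
- (b) If $\rho>r$, set $r=2\rho$ and go to Step 1.
- (c) If $\mathcal L$ has $N$ entries, double $N$ and go to Step 1.
- (d) Go to Step 2.

---

One execution of Steps 2–4 is a *pass*. A round that ends by (c) is *complete*.

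**Remark 3.1** The subproblem in Step 2 is convex in $(z,\Sigma^{1/2})$. By Fischer's determinant inequality, one may require $\Sigma=I$ on the orthogonal complement of the cut normals, so the operator variable is a finite matrix. Only the fixed accuracy $1/100$ in $\Psi$ is required.

The next lemma is the key to the analysis. Its constant does not depend on any dimension.

**Lemma 3.1** *Let $(z,\Sigma)$ be a central pair for $(D,\mathcal L,\sigma)$ and let $g\ne0$. If $(z',\Sigma')$ is feasible after $(g,\langle g,z\rangle)$ is appended to $\mathcal L$, then*
$$\Psi(z',\Sigma')\ge\Psi(z,\Sigma)+\tfrac1{20}.$$

*Proof* We work in a finite-dimensional subspace that contains $z$, $z'$, all cut normals, and the ranges of $\Sigma-I$ and $\Sigma'-I$. Operators are extended by the identity on its orthogonal complement.

By simultaneous diagonalization, $\Sigma=TT^*$ and $\Sigma'=T\Theta^2T^*$, where $T$ is invertible and $\Theta=\operatorname{diag}(\theta_j)$ with $\theta_j>0$. Put
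$$\bar z=\frac{z+z'}2,\qquad u=\frac{z-z'}{2\sigma},\qquad y=T^{-1}u,$$
$$G=\tfrac14(I+\Theta)^2-\tfrac18(I-\Theta)^2=\Theta+\tfrac18(I-\Theta)^2,\qquad\bar\Sigma=T\big(G+\tfrac13yy^*\big)T^*.$$

We first show that $(\bar z,\bar\Sigma)$ is feasible for $\mathcal L$. Convexity gives $\bar z\in D$. For $(h,b)\in\mathcal L$, put $p=\|T^*h\|$, $p'=\|\Theta T^*h\|$ and $c=\langle h,u\rangle$. Both given pairs satisfy (3.1), so
$$\frac{b-\langle h,\bar z\rangle}{\sigma}\ge\max\{p+c,\,p'-c\}=\frac{p+p'}2+\Big|\frac{p-p'}2+c\Big|.$$
Since $(a+c)^2\ge\frac13c^2-\frac12a^2$ for every real $a$, the square of the right-hand side is at least
$$\tfrac14(p+p')^2-\tfrac18(p-p')^2+\tfrac13c^2.$$
Moreover, $p+p'\ge\|(I+\Theta)T^*h\|$ and $|p-p'|\le\|(I-\Theta)T^*h\|$. Hence the last expression is at least $\langle\bar\Sigma h,h\rangle$, which proves feasibility.

Next we estimate $\Psi(\bar z,\bar\Sigma)$. From $G\le\frac12(I+\Theta^2)$ and the parallelogram law,
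$$\operatorname{tr}\bar\Sigma\le\frac{\operatorname{tr}\Sigma+\operatorname{tr}\Sigma'}2+\frac{\|u\|^2}3,\qquad\frac{\|\bar z\|^2}{\sigma^2}=\frac{\|z\|^2+\|z'\|^2}{2\sigma^2}-\|u\|^2.\tag{3.2}$$
Also,
$$\frac{\det\bar\Sigma}{\sqrt{\det\Sigma\,\det\Sigma'}}=\Big(1+\tfrac13\langle G^{-1}y,y\rangle\Big)\prod_j\Big(1+\frac{(1-\theta_j)^2}{8\theta_j}\Big).\tag{3.3}$$

If some $\theta_j<\frac12$, then (3.3) is at least $17/16$. Otherwise $G\le\frac{17}8\Theta^2$. The new cut gives
$$0<\|\Theta T^*g\|\le2\langle g,u\rangle=2\langle\Theta T^*g,\Theta^{-1}y\rangle,$$
so $\|\Theta^{-1}y\|\ge\frac12$ and $\langle G^{-1}y,y\rangle\ge2/17$. In both cases (3.3) is at least $53/51$, and $\log(53/51)\ge2/53$.

Combining this with (3.2) and the centrality of $(z,\Sigma)$, we obtain
$$\Psi(z,\Sigma)-\tfrac1{100}\le\Psi(\bar z,\bar\Sigma)\le\tfrac12\big(\Psi(z,\Sigma)+\Psi(z',\Sigma')\big)-\tfrac2{53}.$$
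The claim follows because $\frac4{53}-\frac1{50}>\frac1{20}$. □

From now on, put
$$\eta:=\frac{\lambda_*\delta^2}2,\qquad\tau:=\frac{\eta}{18R}=\frac{\lambda_*\delta^2}{36R}.$$

**Lemma 3.2** *Suppose that* (A1) *and* (M) *hold. Throughout Algorithm 3.1 we have $\lambda\ge\lambda_*$, $x^*\in K$, $\rho\le\|x^*\|$ and $r\le R$. Every test ends with $v\in C_0$, and every accepted point satisfies $e(x)\le\delta$. If $x$ is rejected, then every $q$ in the updated set $K$ satisfies*
$$\langle Av,x-q\rangle>\eta\qquad\text{and}\qquad\|x-q\|>\lambda_*\delta/3.\tag{3.4}$$

*Proof* A halving occurs only if $\lambda>1/(2L)$, so $\lambda\ge\lambda_*$. Since $x^*\in\Omega_M$, no update removes $x^*$ from $K$. This gives the bounds on $\rho$ and $r$.

Tested points lie in $C$ and have norm at most $R$. Hence $\|v-x\|\le\|Ax\|\le\|A0\|+LR$, so $v\in C_0$. The assertion about accepted points follows from (2.3).

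Let $x$ be rejected. By (2.1), $\lambda\langle Ax,x-v\rangle\ge\|x-v\|^2$. Therefore
$$\langle Av,x-q\rangle\ge\langle Av,x-v\rangle\ge\frac{\|x-v\|^2}{2\lambda}>\eta.$$
Put $a=x-v-\lambda(Ax-Av)$. By (2.1) and the definition of the updated $K$, we have $\langle a,q-v\rangle\le0$. Thus
$$\tfrac32\|x-v\|\,\|x-q\|\ge\langle a,x-q\rangle\ge\langle a,x-v\rangle\ge\tfrac12\|x-v\|^2,$$
which gives the second inequality in (3.4). □

**Lemma 3.3** *Suppose that* (A1) *and* (M) *hold. Then the subproblem in Step 2 is always feasible. For every $k\ge0$, the length $N$ of each complete round satisfies*
$$N\le N_k:=80(k+1)\log\frac{1+w_0}{\tau}+\frac{w_k^2}{\tau^2}.$$

*Proof* Write $\hat z=(P_K0,\|P_K0\|)$ for the current $K$. At the start of a round, $(\hat z,I)$ is feasible.

Suppose that a pass ends by (c) or (d). Then $\hat z\in D$, and
$$\langle h,\hat z\rangle+\eta\le b,\quad\forall(h,b)\in\mathcal L.\tag{3.5}$$
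For a cut from a rejected point, this is (3.4). For a cut from an accepted point $x$ with centre $(x,t)$, the failure of (a) gives $t\ge\|x\|>\rho+\delta\ge\rho+\eta$. By (3.5), the pair $(\hat z,\Sigma)$ is feasible if $\Sigma$ is small enough on the span of the normals. This proves the first assertion.

Now consider a complete round. We may assume $N>w_k^2/\tau^2$, so that $\sigma w_k<9R\tau=\eta/2$. Choose a subspace $V\subset\mathscr H$ with $\dim V\le k$ and
$$\sigma\operatorname{dist}(Ay,V)\le\eta/2,\quad\forall y\in C_0.$$
Let $P$ be the orthogonal projection of $X$ onto $V\times\mathbb R$, and put
$$a=\frac{\tau}{1+w_0}<1,\qquad\hat\Sigma=a^2P+(I-P).$$
Each cut normal $h$ has norm at most $1+w_0$, and $\sigma\le9R$. Hence
$$\sigma\langle\hat\Sigma h,h\rangle^{1/2}\le\sigma a\|h\|+\sigma\|(I-P)h\|\le\eta.$$
By (3.5), the pair $(\hat z,\hat\Sigma)$ is feasible for all $N$ cuts of the round.

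All normals are nonzero, by (3.4) and the definition of $g$. Applying Lemma 3.1 $N$ times gives
$$\frac N{20}\le\Psi(\hat z,\hat\Sigma)\le\frac{2r^2}{\sigma^2}+2(k+1)\log\frac1a\le\frac N{40}+2(k+1)\log\frac1a.$$
Thus $N\le80(k+1)\log(1/a)\le N_k$. □

We can now prove the main theorem.

**Theorem 1** (1) *Suppose that* (A1) *and* (M) *hold. Then Algorithm 3.1 returns $x\in C$ with*
$$e(x)\le\delta,\qquad\|x\|\le\|x^*\|+\delta.\tag{3.6}$$
*It evaluates $A$ at most*
$$4\min\Big\{1+\frac{9\|x^*\|^2}{\lambda_*^2\delta^2},\ (4+2\log_2R)\inf_{k\ge0}N_k\Big\}+\log_2\frac1{\lambda_*}\tag{3.7}$$
*times.*

(2) *Suppose that* (A1)–(A4) *hold. Let $x_n$ be the output for the tolerance $\delta_n$, where $\delta_n\to0$. Then $x_n$ converges strongly to $x^*=P_\Omega(0)$, and*
$$\|x_n-x^*\|^2\le(2\|x^*\|+1)\delta_n+2\|x^*\|\operatorname{dist}(x_n,\Omega).\tag{3.8}$$

*Proof* (1) Any output satisfies (3.6) by Lemma 3.2. A pass uses four evaluations, plus one for each halving, and there are at most $\log_2(1/\lambda_*)$ halvings in total. It remains to count the passes, which we do in two ways.

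If a pass does not return, then Step 3 has rejected $q=P_K0$. Let $q'$ be the projection of $0$ onto the updated set. By (2.1) for the old set $K$, and by (3.4),
$$\|q'\|^2\ge\|q\|^2+\|q'-q\|^2\ge\|q\|^2+\lambda_*^2\delta^2/9.$$
The quantity $\|P_K0\|$ never decreases and never exceeds $\|x^*\|$. This gives the first term of the minimum.

Next fix $k$. The lengths of the complete rounds are distinct powers of two, each at most $N_k$. Their sum is therefore at most $2N_k$, and $N\le2N_k$ at all times. Action (b) more than doubles $r\in[1,R]$, so it occurs at most $\log_2R$ times. Including the last round, there are at most $2N_k+2N_k(\log_2R+1)$ passes. This proves (3.7).

(2) By (3.6), $\{x_n\}$ is bounded. Let $\bar x\in C$ be the weak limit of a subsequence, which we do not relabel. We show $\bar x\in\Omega$ by the perturbation argument of Vuong [23].

This is clear if $A\bar x=0$. Otherwise, (A3) bounds $\|Ax_n\|$ away from zero for large $n$. Fix $q\in C$. By (2.2) and (3.6),
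$$t_n:=\max\{0,\langle Ax_n,x_n-q\rangle\}\to0.$$
The points $q_n:=q+t_nAx_n/\|Ax_n\|^2$ converge strongly to $q$ and satisfy $\langle Ax_n,q_n-x_n\rangle\ge0$. Pseudomonotonicity gives $\langle Aq_n,q_n-x_n\rangle\ge0$. In the limit, $\langle Aq,q-\bar x\rangle\ge0$, so $\bar x\in\Omega_M=\Omega$.

By (3.6), $\|\bar x\|\le\|x^*\|$, and hence $\bar x=x^*$. Thus the whole sequence converges weakly to $x^*$. Since $\limsup_n\|x_n\|\le\|x^*\|$, it converges strongly.

Finally, $\langle x^*,x^*-P_\Omega x_n\rangle\le0$, so
$$\|x_n-x^*\|^2=\|x_n\|^2-\|x^*\|^2+2\langle x^*,x^*-x_n\rangle\le\|x_n\|^2-\|x^*\|^2+2\|x^*\|\operatorname{dist}(x_n,\Omega).$$
Together with (3.6), this proves (3.8). □

**Corollary 3.1** *Under* (A1) *and* (M)*, the number of evaluations is $O(\delta^{-2})$. It is also*

1. *$O\big(\delta^{-4/(2s+1)}\log(1/\delta)\big)$ if $w_k=O(k^{-s})$ with $s>0$;*
2. *$O\big(\log^{1+1/\beta}(1/\delta)\big)$ if $w_k=O(\exp(-ck^\beta))$ with $c,\beta>0$;*
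3. *$O\big((d+1)\log(1/\delta)\big)$ if $A(C)$ lies in a subspace of dimension $d$.*

*Proof* In (3.7), take $k=\lceil\delta^{-4/(2s+1)}\rceil$, $k=\lceil(2c^{-1}\log(1/\delta))^{1/\beta}\rceil$ and $k=d$, respectively. □

## 4 Lower bounds

In this section $C=\mathscr H$, so $e(x)=\|Ax\|$. A *deterministic method* chooses each query point, and its output, as an arbitrary function of the values of $A$ seen so far.

For $s\ge0$, let $\mathcal A_s$ be the class of $1$-Lipschitz mappings on $\ell^2$ that have a Minty solution of norm at most $1$ and satisfy $d_k(A(\ell^2))\le(k+1)^{-s}$ for all $k$. The bound (3.7) is uniform over this class.

**Theorem 2** (1) *Let $s\ge0$ and $\beta>\max\{\frac12,\frac{2s+1}4\}$, and let $n$ be sufficiently large. For every deterministic method making fewer than $n$ evaluations, there is $A\in\mathcal A_s$ for which its output satisfies $\|Ax\|>n^{-\beta}$.*

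(2) *Let $d,M\ge1$ be integers. For every deterministic method making fewer than $dM$ evaluations, there is a monotone $1$-Lipschitz mapping on $\mathbb R^d$, with a zero in the unit ball, for which its output satisfies $\|Ax\|\ge512^{-M}/(384d^2)$.*

Thus the exponent $\min\{2,4/(2s+1)\}$ is optimal on $\mathcal A_s$. For small $\delta\le d^{-3}$, the order $d\log(1/\delta)$ is optimal for monotone mappings of rank at most $d$.

*Proof* In both parts we regard the output as the last query. After adding dummy queries, there are exactly $n$, respectively $dM$, queries.

(1) Put $s'=\max\{s,\frac12\}$, and fix $d\ge3$ with $\frac{2s'+1}4+\frac1{d-2}<\beta$. Identify the space with $\mathbb R^d\times\ell^2$, and set
$$\omega=(d+n)^{-s'},\qquad r^2=\frac{\omega}{2\sqrt{dn}}.$$

Let $Q=[0,1]^d$, let $f:Q\to Q$ be $M_d$-Lipschitz, and let $h(\xi)$ be the projection of $\xi-f(P_Q\xi)$ onto the unit ball. Then $h$ is $(1+M_d)$-Lipschitz, and
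$$\langle h(\xi),\xi\rangle\ge-\sqrt d,\qquad\|h(\xi)\|\ge\min\{1,\|P_Q\xi-f(P_Q\xi)\|\}.\tag{4.1}$$
For orthonormal $e_1,\dots,e_n\in\ell^2$, define
$$\varphi_i(u)=P_{[0,1]}\big(1-2\sqrt n\langle e_i,u\rangle\big),\qquad m_i=\max_{j\le i}\varphi_j,\qquad\pi_i=m_i-m_{i-1},$$
where $m_0=0$. Set
$$A(\xi,u)=\frac1{M_d+7}\Big(r\,m_n(u)\,h(\xi/r),\ -\omega\sum_{i=1}^n\pi_i(u)e_i\Big).$$

We check that $A\in\mathcal A_s$.

*Lipschitz continuity.* The map $u\mapsto(\varphi_i(u))_i$ is $2\sqrt n$-Lipschitz. The map $(\varphi_i)\mapsto(\pi_i)$ is continuous, and it is linear on each cell defined by an ordering of the coordinates. On such a cell its nonzero entries are successive differences of a subsequence of $(0,\varphi_1,\dots,\varphi_n)$, so it is $2$-Lipschitz. Since $r\sqrt n\le1$ and $\omega\sqrt n\le1$, the two components in the bracket have Lipschitz constants at most $M_d+3$ and $4$.

*Minty condition.* Let $p=(0,n^{-1/2}\sum_ie_i)$, so $\|p\|=1$. If $\pi_i(u)>0$, then $\langle e_i,u\rangle<1/(2\sqrt n)$. Also $\sum_i\pi_i=m_n$. By (4.1),
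$$(M_d+7)\langle A(\xi,u),(\xi,u)-p\rangle\ge m_n(u)\Big(\frac{\omega}{2\sqrt n}-r^2\sqrt d\Big)=0.$$

*Widths.* The $k$-th width of the range is at most $r+\omega$ for $k<d$, at most $\omega$ for $d\le k<d+n$, and zero afterwards. For large $n$, these bounds do not exceed $(k+1)^{-s}$.

Now run the given method. At its $i$-th query $(\xi_i,u_i)$, choose by a fixed rule a unit vector $e_i$ orthogonal to $u_i,e_1,\dots,e_{i-1}$. Then $m_i(u_i)=1$. Hence $A(\xi_i,u_i)$ does not depend on the later vectors, and it can be computed from one value of $f$.

This defines a deterministic algorithm that evaluates $f$ only $n-1$ times and returns $P_Q(\xi_n/r)$. By Lemma 2.2, for some $f$ its fixed-point residual exceeds $\varepsilon=(c_d/n)^{1/(d-2)}$. For this $f$, (4.1) gives
$$\|A(\xi_n,u_n)\|\ge\frac{r\varepsilon}{M_d+7}>n^{-\beta}$$
when $n$ is large.

(2) We use the resisting oracle of Nemirovski and Yudin [24] with local smoothing, as in [25]. Put $\theta=\frac18$ and $c^0=0$. Divide the queries into stages $m=0,\dots,M-1$, each of length $d$.

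At the $j$-th query $x$ of stage $m$, choose $i$ to maximize $|x_i-c_i^m|$ among the coordinates not yet used in this stage. Choose $c_i^{m+1}=c_i^m\pm\theta^m$ so that $|x_i-c_i^{m+1}|=|x_i-c_i^m|+\theta^m$. Define the piece
$$f_{m,j}(y)=\theta^m|y_i-c_i^{m+1}|-\theta^{2m}\Big(\frac14+\frac j{4d}\Big).$$
Let $f$ be the maximum of all pieces. Put $\kappa=\theta^{2M}/(16d)$ and $B=I-\operatorname{prox}_{\kappa f}$. Then $B$ is monotone and $1$-Lipschitz. Since $f$ is $1$-Lipschitz, $\|By\|\le\kappa$ for all $y$.

For the query $x$ above, let $\Delta=\|x-c^{m+1}\|_\infty\ge\theta^m$. This maximum is attained at a coordinate already used. So the maximum of the pieces defined so far is at least $\theta^m\Delta/2$ at $x$.

Later pieces of the same stage are at most $f_{m,j}(x)-\theta^{2m}/(4d)$ at $x$. Pieces of later stages are at most $\theta^m\Delta/4$ there, because
$$\|c^{l}-c^{m+1}\|_\infty\le\theta^m/7,\quad\forall l>m.\tag{4.2}$$
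All later pieces therefore lie at least $4\kappa$ below the current maximum at $x$. They do not affect $f$ within distance $2\kappa$ of $x$, and so they do not affect $Bx$. Hence the construction is consistent.

By (4.2), $f(c^M)\le0$. The pieces of stage $0$ then show that $f$ has minimizers and that they have norm at most $2\sqrt d$. These minimizers are zeros of $B$.

For any query $x$, put $y=x-Bx$. Since $Bx/\kappa\in\partial f(y)$,
$$\frac{\|Bx\|}{\kappa}\ge\frac{f(y)-f(c^M)}{\|y-c^M\|}\ge\frac{\theta^m\Delta/2-\kappa}{2\sqrt d\,\Delta+\kappa}\ge\frac{\theta^M}{12\sqrt d}.$$
Apply this construction to the method's queries multiplied by $2\sqrt d$, and put $Ax=B(2\sqrt d\,x)/(2\sqrt d)$. This proves (2). □

## 5 Applications to optimal control problems

Let $\mathscr H=L^2(0,T;\mathbb R^m)$ and $C=\{u:u(t)\in[-1,1]^m\text{ a.e.}\}$. Consider
$$\begin{aligned}\text{minimize}\quad&J(u)=\Phi(y(T))+\int_0^T\ell(y(t))\,dt\\ \text{subject to}\quad&\dot y=F(t)y+B(t)u,\quad y(0)=y_0\in\mathbb R^d,\quad u\in C.\end{aligned}\tag{5.1}$$
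We make the following assumption.

(B) $F$ and $B$ are real analytic near $[0,T]$, the gradients $\nabla\Phi$ and $\nabla\ell$ are Lipschitz, and $A=\nabla J$ is pseudomonotone.

The last condition holds, for example, if $\Phi$ and $\ell$ are convex. We have $Au=B^{\mathsf T}q$, where
$$-\dot q=F^{\mathsf T}q+\nabla\ell(y),\qquad q(T)=\nabla\Phi(y(T)).\tag{5.2}$$

The control-to-state map is affine and compact into the continuous functions. Hence $A$ is Lipschitz, $A$ maps weakly convergent sequences to strongly convergent ones, and $J$ attains its minimum on $C$. Thus (A1)–(A4) hold. Integrating the Minty inequality along segments shows that $\Omega$ is exactly the set of optimal controls.

Write $y(T)=\bar y+Su$, where
$$Su=\sum_{j=1}^mS_ju_j,\qquad S_ju_j=\int_0^Tb_j(t)u_j(t)\,dt,$$
and each $b_j$ is analytic. Let $\mathcal R=S(C)$, a compact convex set. The next proof uses facial reduction, in the spirit of Sturm [26].

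**Lemma 5.1** *For every nonempty closed convex set $Y\subset\mathcal R$, there are $c,\theta>0$ with*
$$\operatorname{dist}(u,C\cap S^{-1}Y)\le c\operatorname{dist}(Su,Y)^\theta,\quad\forall u\in C.$$

*Proof* We use induction on $m$, the case $m=0$ being trivial. Put $\epsilon=\operatorname{dist}(Su,Y)$, which is bounded on $C$.

*Case 1.* The set $Y$ contains a point $\zeta_0$ of the relative interior of $\mathcal R$. Choose $a>0$ such that $\mathcal R$ contains the closed ball of radius $a$ about $\zeta_0$ in its affine hull. Let $\epsilon>0$ and $\zeta=P_Y(Su)$. There is $\tilde u\in C$ with
$$S\tilde u=\zeta_0+a(\zeta-Su)/\epsilon.$$
For $t=\epsilon/(\epsilon+a)$, we get $S((1-t)u+t\tilde u)=(1-t)\zeta+t\zeta_0\in Y$. So the distance in question is at most $\epsilon\operatorname{diam}(C)/a$.

*Case 2.* The set $Y$ misses the relative interior of $\mathcal R$. By [27, Theorem 11.6], there is a functional $\langle p,\cdot\rangle$ that is nonconstant on $\mathcal R$ and attains its maximum over $\mathcal R$ at every point of $Y$.

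After relabelling, $\varphi=\langle p,b_m\rangle$ is not identically zero. With $\chi=\operatorname{sign}\varphi$,
$$\int_0^T|\varphi|\,|u_m-\chi|\,dt\le\max_{\zeta\in\mathcal R}\langle p,\zeta\rangle-\langle p,Su\rangle\le\|p\|\epsilon.$$
The analytic function $\varphi$ has finitely many zeros, each of finite order. Hence $\operatorname{meas}\{|\varphi|\le a\}\le c_1a^\nu$ for some $c_1,\nu>0$ and all $a>0$. It follows that
$$\|u_m-\chi\|^2\le4c_1a^\nu+2\|p\|\epsilon/a.$$
Taking $a=\sqrt\epsilon$, or letting $a\to0$ if $\epsilon=0$, gives $\|u_m-\chi\|\le c_2\epsilon^{\theta_1}$ for some $\theta_1>0$.

Let primes denote the objects formed from the first $m-1$ components, and put $Y'=Y-S_m\chi$. The case $\epsilon=0$ shows that $Y'\subset S'(C')$ and
$$C\cap S^{-1}Y=(C'\cap S'^{-1}Y')\times\{\chi\}.$$
Finally, $\operatorname{dist}(S'u',Y')\le\epsilon+c_2\|S_m\|\epsilon^{\theta_1}$. The induction hypothesis completes the proof. □

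**Theorem 3** *Suppose that* (B) *holds, and let $x^*$ be the minimum-norm optimal control of* (5.1).

(1) *Algorithm 3.1 attains* (3.6) *with $O(\delta^{-4/5}\log(1/\delta))$ evaluations. If $\ell=0$, then $O((d+1)\log(1/\delta))$ evaluations suffice.*

(2) *Suppose that $\ell=0$ and that $\Phi$ is real analytic. Then there are $c,\theta>0$, depending on the problem, such that every output satisfies $\|x-x^*\|\le c\delta^\theta$. With the tolerances $\delta_n=2^{-2^n}$, the outputs are within $\varepsilon$ of $x^*$ after $O(\log(1/\varepsilon))$ evaluations in total.*

*Proof* (1) The states are uniformly Lipschitz for $u\in C$. By (5.2), so are the functions $\dot q$. Thus $A(C)$ is bounded in $W^{2,\infty}$, and piecewise linear interpolation gives $w_k=O(k^{-2})$.

If $\ell=0$, then $Au=S^*\nabla\Phi(\bar y+Su)$ lies in the range of $S^*$, which has dimension at most $d$. Both claims now follow from Corollary 3.1.

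(2) We first show that $\mathcal R$ is globally subanalytic. In a finite-dimensional space of analytic functions on $[0,T]$, the nonzero members have a uniformly bounded number of zeros. Indeed, at each pair consisting of a function of unit norm and a time, some derivative is nonzero. Compactness and Rolle's theorem then give the bound.

Consequently, there is $N_0$ such that every linear functional is maximized over $\mathcal R$ by a control with values in $\{-1,1\}^m$ and at most $N_0$ switchings per component. Let $\mathcal R_0$ be the image of all such controls under $S$. It is a finite union of analytic images of compact polytopes of switching times.

The compact convex sets $\mathcal R$ and $\operatorname{conv}\mathcal R_0$ have the same support function, so they coincide. By Carathéodory's theorem, $\mathcal R$ is globally subanalytic.

It follows that
$$\Gamma(\zeta):=\max_{\zeta'\in\mathcal R}\langle\nabla\Phi(\bar y+\zeta),\zeta-\zeta'\rangle,\qquad\zeta\in\mathcal R,$$
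is continuous and globally subanalytic. Its zero set $Y$ satisfies $\Omega=C\cap S^{-1}Y$, and $Y=S(\Omega)$ is convex. Lemma 2.3 and (2.2) give
$$\operatorname{dist}(Su,Y)\le c_1\Gamma(Su)^{\theta_1}\le c_2\,e(u)^{\theta_1},\quad\forall u\in C.$$
By Lemma 5.1, $\operatorname{dist}(u,\Omega)\le c_3\,e(u)^{\theta_2}$ on $C$. Inserting this into (3.8) proves the error estimate.

By (1), the outputs for $\delta_0,\dots,\delta_n$ together cost $O(2^n)=O(\log(1/\delta_n))$ evaluations. This gives the last assertion. □

Both control problems solved numerically in [1] satisfy the assumptions of Theorem 3(2). The next example satisfies them too, and it separates the two methods.

**Example 5.1** Let $T=m=d=1$, $\dot y=u$, $y(0)=0$, $\ell=0$ and
$$\Phi'(y)=(y-\tfrac12)-\arctan(y-\tfrac12).$$
The solution set $\Omega=\{u\in C:\int_0^1u\,dt=\frac12\}$ is infinite-dimensional. We have $x^*\equiv\frac12$, and the switching function $Ax^*$ vanishes identically. The bang-bang and growth hypotheses of [11–13] therefore fail. Theorem 3 still gives accuracy $\varepsilon$ after $O(\log(1/\varepsilon))$ evaluations.

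Now start either version of Algorithm 1.1 from constant controls, with any parameters allowed in [1], and suppose that it does not stop. All iterates are constant functions, and $x_n,r_n\to\frac12$ by [1].

For large $n$ the constraint is inactive, so both versions reduce to $x_{n+1}=r_n-\gamma\rho_ng_n$. Here $|g_n|\sim|r_n-v_n|=O(|r_n-\frac12|^3)$. Hence $|r_n-\frac12|\le2|x_{n+1}-\frac12|$ eventually. Since $r_n-x_n=-\alpha_n/2+o(\alpha_n)$, we obtain
$$\alpha_n/4\le\|x_n-x^*\|+2\|x_{n+1}-x^*\|$$
for large $n$. Therefore $\sum_n\|x_n-x^*\|=\infty$, and the error is not $O(n^{-\beta})$ for any $\beta>1$.

## 6 Conclusions

Under the assumptions of [1], strong convergence to the minimum-norm solution can be combined with a bound on the number of evaluations that adapts to the Kolmogorov widths of the range of the mapping. The price is the solution of auxiliary convex problems. For the analytic terminal-cost problems of Section 5, this gives geometric convergence without any nondegeneracy assumption at the solution.

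Our finite-rank lower bound holds within the monotone class. The lower bound for algebraic widths uses mappings that have a Minty solution but need not be pseudomonotone. We do not know whether pseudomonotonicity permits a smaller exponent.

## References

[1] Tan, B., Sunthrayuth, P., Cholamjiak, P., Cho, Y.J.: Modified inertial extragradient methods for finding minimum-norm solution of the variational inequality problem with applications to optimal control problem. Int. J. Comput. Math., doi:10.1080/00207160.2022.2137672

[2] Korpelevich, G.M.: The extragradient method for finding saddle points and other problems. Èkonom. i Mat. Metody **12**, 747–756 (1976)

[3] He, B.S.: A class of projection and contraction methods for monotone variational inequalities. Appl. Math. Optim. **35**, 69–76 (1997)

[4] Censor, Y., Gibali, A., Reich, S.: The subgradient extragradient method for solving variational inequalities in Hilbert space. J. Optim. Theory Appl. **148**, 318–335 (2011)

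[5] Wang, M., Liu, H., Yang, J.: Convergence analysis of the self-adaptive projection method for variational inequalities with non-Lipschitz continuous operators. arXiv:2506.07349 (2025)

[6] Díaz Millán, R.: A projection-free algorithm for variational inequalities in Hilbert spaces with strong convergence. arXiv:2606.17640 (2026)

[7] Shen, L., Kılınç-Karzan, F.: Parameter-free non-ergodic extragradient algorithms for solving monotone variational inequalities. arXiv:2604.07662 (2026)

[8] Yoon, T., Ryu, E.K.: Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm. Proc. ICML (2021)

[9] Magnanti, T.L., Perakis, G.: A unifying geometric solution framework and complexity analysis for variational inequalities. Math. Program. **71**, 327–351 (1995)

[10] Anagnostides, I., Farina, G., Sandholm, T., Zhang, B.H.: A polynomial-time algorithm for variational inequalities under the Minty condition. arXiv:2504.03432 (2025)

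[11] Preininger, J., Vuong, P.T.: On the convergence of the gradient projection method for convex optimal control problems with bang-bang solutions. Comput. Optim. Appl. **70**, 221–238 (2018)

[12] Kunisch, K., Walter, D.: On fast convergence rates for generalized conditional gradient methods with backtracking stepsize. arXiv:2109.15217 (2021)

[13] Wachsmuth, D., Wachsmuth, G.: Continuous differentiability of the signum function and Newton's method for bang-bang control. arXiv:2509.24829 (2025)

[14] Tarasov, S.P., Khachiyan, L.G., Erlikh, I.I.: The method of inscribed ellipsoids. Soviet Math. Dokl. **37**, 226–230 (1988)

[15] Crammer, K., Mohri, M., Pereira, F.: Gaussian margin machines. Proc. AISTATS (2009)

[16] Solodov, M.V., Svaiter, B.F.: Forcing strong convergence of proximal point iterations in a Hilbert space. Math. Program. **87**, 189–202 (2000)

[17] Rodomanov, A., Nesterov, Y.: Subgradient ellipsoid method for nonsmooth convex problems. Math. Program. **199**, 305–341 (2023)

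[18] Cesa-Bianchi, N., Conconi, A., Gentile, C.: A second-order perceptron algorithm. SIAM J. Comput. **34**, 640–668 (2005)

[19] Gafni, E.M., Bertsekas, D.P.: Two-metric projection methods for constrained optimization. SIAM J. Control Optim. **22**, 936–964 (1984)

[20] Cottle, R.W., Yao, J.C.: Pseudo-monotone complementarity problems in Hilbert space. J. Optim. Theory Appl. **75**, 281–295 (1992)

[21] Hirsch, M.D., Papadimitriou, C.H., Vavasis, S.A.: Exponential lower bounds for finding Brouwer fixed points. J. Complexity **5**, 379–416 (1989)

[22] van den Dries, L., Miller, C.: Geometric categories and o-minimal structures. Duke Math. J. **84**, 497–540 (1996)

[23] Vuong, P.T.: On the weak convergence of the extragradient method for solving pseudo-monotone variational inequalities. J. Optim. Theory Appl. **176**, 399–409 (2018); corrigendum **185**, 300–301 (2020)

[24] Nemirovski, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)

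[25] Guzmán, C., Nemirovski, A.: On lower complexity bounds for large-scale smooth convex optimization. J. Complexity **31**, 1–14 (2015)

[26] Sturm, J.F.: Error bounds for linear matrix inequalities. SIAM J. Optim. **10**, 1228–1248 (2000)

[27] Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
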